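\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Mix}{\operatorname{Mix}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\be}{\bar\epsilon}

\title{The Optimal Speedup in Decentralized Stochastic Compositional Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithms, how many samples each of $K$ workers needs to solve a nonconvex-strongly-concave compositional minimax problem over a network. For every condition number $\kappa$, every $K$ and every connected graph, the answer is
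\[
\tilde\Theta\Big(\frac{\kappa}{K\epsilon^4}+\frac{\kappa^2}{K\epsilon^2}+\frac{\kappa}{\epsilon^2}\Big).
\]
The last term is caused by the compositional structure, and no number of workers removes it. Our algorithm uses $\tilde O((\sqrt\kappa\epsilon^{-2}+\kappa)/\sqrt{1-\lambda})$ communication rounds, where $1-\lambda$ is the spectral gap. It allows unrelated inner-level functions and never communicates them. The earlier bound was $O(\kappa^5/((1-\lambda)K\epsilon^4))$ for both samples and rounds. A second algorithm gives all workers the same workload. Its synchronous iteration complexity has leading term $O(\kappa/(K\epsilon^4))$, which is optimal up to a constant. The lower bounds hold for all randomized algorithms.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{loss}
\min_{x\in\R^{d_1}}\max_{y\in\R^{d_2}}F(x,y):=\frac1K\sum_{k=1}^K f_k(g_k(x),y)
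\end{equation}
on a network of $K$ workers. Only worker $k$ can sample the inner-level function $g_k(x)=\E[g_k(x;\xi)]\in\R^{d_0}$ and the outer-level function $f_k(h,y)=\E[f_k(h,y;\zeta)]$. The objective is nonconvex in $x$ and strongly concave in $y$. Compositional AUROC maximization \cite{yuan} is the standard example.

Substituting an estimate of $g_k(x)$ into $\nabla f_k$ creates a bias. Averaging over workers reduces variance but leaves bias in place, so it is not obvious that more workers help. Gao \cite{gao} proposed to track the inner-level function across the network. The main result of that paper (Theorem~2 and Corollary~2) states that an $\epsilon$-accuracy solution is reached in
\begin{equation}\label{old}
O\Big(\frac{\kappa^5}{(1-\lambda)K\epsilon^4}\Big)
\end{equation}
iterations, each with $O(1)$ samples per worker and $O(1)$ communication rounds. This leaves open the correct dependence on $\kappa$ and $\lambda$, and the number of workers that can be used profitably. Moreover, the tracker estimates the average of the $g_k$, whereas Eq.~(\ref{loss}) calls for each $g_k$ separately.

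\subsection{Our Contributions}
\begin{itemize}
\item We give a multilevel-based algorithm in which every worker draws at most $\tilde O(\frac{\kappa}{K\epsilon^4}+\frac{\kappa^2}{K\epsilon^2}+\frac{\kappa}{\epsilon^2})$ samples (Theorem~\ref{thm1}). The leading term improves Eq.~(\ref{old}) by a factor $\kappa^4/(1-\lambda)$, up to logarithms. The number of rounds scales with $\epsilon^{-2}$ instead of $\epsilon^{-4}$. No similarity between the workers' functions is needed.
\item We give a transport-based algorithm for the synchronous model of \cite{gao} (Theorem~\ref{thm2}). Its iteration complexity has leading term $O(\frac{\kappa}{K\epsilon^4})$, with no logarithm and no spectral gap.
\item We prove that all three terms of the first bound are necessary, even with unlimited communication (Theorem~\ref{thm3}). Hence, up to logarithms, the sample complexity has linear speedup exactly when $K\lesssim\epsilon^{-2}+\kappa$.
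\end{itemize}

\section{Related Work}
\subsection{Stochastic Compositional and Minimax Problems}
On one machine, \cite{gao21,deng} solve Eq.~(\ref{loss}) with $O(\kappa^4\epsilon^{-4})$ samples, and \cite{zwz} treats the merely concave case. Rates of order $\epsilon^{-3}$ are known when the sampled functions themselves are smooth \cite{liu,deng,zg}. Neither \cite{gao} nor this paper assumes that, and Theorem~\ref{thm3} rules out such rates here.

Without composition, SAPD+ \cite{sapd} attains $O(\kappa\epsilon^{-4})$. Matching lower bounds were recently proved in \cite{zwy,zhou}. The first term of our lower bound adapts the quadratic lifting of \cite{zwy}, which is analyzed there for zero-respecting algorithms. We apply it to the randomized construction of \cite{acd} and truncate it so that the primal gradient is bounded.

Our algorithms use several known tools. Proximal steps controlled by a duality gap appear in \cite{yan,sapd}. The dual update is an intermediate gradient method for an inexact oracle \cite{dgn,dg}. Randomized multilevel estimation \cite{bg} was applied to biased gradients in \cite{hu} and to non-compositional minimax problems in \cite{wu}. Corrected inner-level trackers appear in \cite{chen}, and estimating an increment by a derivative at a random point appears in \cite{sfw}.

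\subsection{Distributed Compositional and Minimax Problems}
The closest work is \cite{gao}. A federated method with linear speedup is given in \cite{fed} for a different objective, in which all workers share one averaged inner-level function. The decentralized methods of \cite{dream,dgda} treat non-compositional problems with smooth samples. We know of no earlier improvement of Eq.~(\ref{old}) under comparable assumptions, and of no earlier matching upper and lower bounds for Eq.~(\ref{loss}).

\section{Problem Setup}
A \emph{sample} is one oracle call with fresh randomness. An inner call at $x$ returns unbiased estimates $g_k(x;\xi)$ and $\nabla g_k(x;\xi)$. An outer call at $(h,y)$ returns an unbiased estimate $\nabla f_k(h,y;\zeta)$. Matrices carry the operator norm. Let
\[
F_k(x,y)=f_k(g_k(x),y),\qquad \Phi(x)=\max_yF(x,y),\qquad y^*(x)=\arg\max_yF(x,y).
\]
The following conditions hold for all $k,x,h,y$.

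\begin{assumption}\label{a1}
$\nabla f_k$ is $L_f$-Lipschitz and $\nabla g_k$ is $L_g$-Lipschitz.
\end{assumption}
\begin{assumption}
$\|\nabla_hf_k(h,y)\|\le C_f$ and $\E\|\nabla g_k(x;\xi)\|^2\le C_g^2$, where $C_g\ge1$.
\end{assumption}
\begin{assumption}
The variances of $\nabla f_k(h,y;\zeta)$ and $g_k(x;\xi)$ are at most $\sigma_f^2$ and $\sigma_g^2$.
\end{assumption}
\begin{assumption}\label{a4}
$f_k(h,\cdot)$ is $\mu$-strongly concave.
\end{assumption}
\begin{assumption}
The mixing matrix $W$ is symmetric and doubly stochastic, with second largest absolute eigenvalue $\lambda<1$.
\end{assumption}
\begin{assumption}\label{a6}
At the common initial point, $\Phi(x_0)-\inf\Phi\le\Delta$, $\Phi(x_0)-F(x_0,y_0)\le\Delta$ and $\|\nabla_yF_k(x_0,y_0)\|\le C_f$.
\end{assumption}

Each $F_k$ is $L$-smooth with $L=C_g^2L_f+C_fL_g$, and we put $\kappa=L/\mu\ge1$. The symbols $C$, $O(\cdot)$ and $\lesssim$ involve only $L_f,L_g,C_f,C_g,\sigma_f,\sigma_g,\Delta$. Thus $\kappa$ has the same order as the condition number $L_f/\mu$ of \cite{gao}. The symbol $\tilde O$ also hides powers of $\log(2K\kappa/\epsilon)$. We use the criterion of \cite{gao},
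\[
\mathcal M(x,y)=\|\nabla\Phi(x)\|^2+C_g^2L_f^2\|y-y^*(x)\|^2 .
\]
For $\epsilon\in(0,1]$ we prove $\E\mathcal M\lesssim\epsilon^2$. Rescaling $\epsilon$ by a constant then gives an \emph{$\epsilon$-accuracy solution}, meaning $\E\mathcal M\le\epsilon^2$. An iterate without a worker index denotes the average over workers.

\begin{remark}
This is the setting of \cite{gao} with three adjustments. First, that paper bounds $\nabla_yf_k$ everywhere, which is incompatible with strong concavity on $\R^{d_2}$. We bound it only at the initial point. Second, we do not identify $\Phi$ with $\frac1K\sum_k\max_yF_k$, since the two differ in general. Third, the conditions on $f_k$ are written there at $h=g_k(x)$, although the algorithms query other $h$. We state them for all $h$; see also Remark~\ref{range}.
\end{remark}

\begin{remark}
Tracking the inner-level function changes the problem when the $g_k$ differ. Take $g_1=x+1$, $g_2=x-1$, $f_1=\sqrt{1+h^2}-y^2/2$ and $f_2=-y^2/2$. If the noiseless iterates of Algorithm~2 of \cite{gao} converge, both trackers tend to $(g_1+g_2)/2=x$. The limit is then $x=0$, but $\Phi'(0)=1/\sqrt8$. We therefore keep all inner-level estimates local.
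\end{remark}

\section{Multilevel-based Algorithm}
\subsection{Algorithmic Design}
Both of our methods approximately solve a sequence of problems
\[
\min_x\max_y\ F(x,y)+L\|x-z\|^2
\]
by Algorithm~\ref{solve}. They differ only in the local gradient estimator. For a small constant $c>0$, set
\[
S=\lceil\epsilon^{-2}\rceil,\qquad J=\lceil\log_2(2\kappa/\epsilon^2)\rceil,\qquad \rho=c\,2^{-J}\kappa^{-3}S^{-1}.
\]
The operation $\Mix$ is Chebyshev gossip \cite{scaman}. It applies $T_Q(W/\lambda)/T_Q(1/\lambda)$, where $T_Q$ is the Chebyshev polynomial, or $W$ itself if $\lambda=0$. With $Q=O(J/\sqrt{1-\lambda})$ rounds, it preserves the average and shrinks the deviation from the average by a factor $\rho$.

\begin{algorithm}[h]
\caption{$\mathrm{Solve}(z,u_0;\tau,n)$ on worker $k$}\label{solve}
\begin{algorithmic}[1]
\STATE $\theta=1/(32\kappa\tau)$,\quad $p_{k,0}=z_k$,\quad $v_{k,0}=u_{k,0}$
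\FOR{$t=0,\dots,n-1$}
\STATE $w_{k,t}=(1-\tau)u_{k,t}+\tau v_{k,t}$,\quad $x^0_{k,t}=z_k$
\FOR{$j=0,\dots,J$}
\STATE Query $(t,j)$: estimate $\nabla F_k(x^j_{k,t},w_{k,t})$ by $G^j_{k,t}=(G^{j,x}_{k,t},G^{j,y}_{k,t})$
\STATE If $j<J$, set $x^{j+1}_{k,t}=\Mix\big(z_k-G^{j,x}_{k,t}/(2L)\big)$
\ENDFOR
\STATE $v_{k,t+1}=\Mix\big((1-\theta)v_{k,t}+\theta w_{k,t}+(2\theta/\mu)G^{J,y}_{k,t}\big)$
\STATE $u_{k,t+1}=(1-\theta)u_{k,t}+\theta v_{k,t+1}$,\quad $p_{k,t+1}=(1-\theta)p_{k,t}+\theta x^J_{k,t}$
\ENDFOR
\RETURN $(p_{k,n},u_{k,n})$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Outer loop on worker $k$}\label{outer}
\begin{algorithmic}[1]
\STATE $(z_{k,0},y_{k,0})=(x_0,y_0)$
\FOR{$s=0,\dots,S-1$}
\STATE Main call: $(z_{k,s+1},y_{k,s+1})=\mathrm{Solve}(z_{k,s},y_{k,s};\kappa^{-1/2},\lceil256\sqrt\kappa\rceil)$
\ENDFOR
\STATE Draw $\hat s$ uniformly from $\{0,\dots,S-1\}$ with a shared seed
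\STATE Final call: output $\mathrm{Solve}(z_{k,\hat s},y_{k,\hat s};1,\lceil32\kappa\ln(14\kappa)\rceil)$
\end{algorithmic}
\end{algorithm}

The parameter $\tau$ trades speed against accumulation of errors. The main calls are accelerated. The final call needs a higher accuracy and is not accelerated.

We now define the estimators on worker $k$, all from independent fresh samples. Let $\hat g_m(x)$ and $\hat M$ be means of $m$ inner values and $m$ Jacobians at $x$. Let $(\hat f_h,\hat f_y)$ be a mean of $m$ outer gradients at $(h,y)$. Put
\[
\mathsf G_m(x,h,y)=(\hat M^\top\hat f_h,\hat f_y),\qquad Z_m=\mathsf G_m(x,\hat g_m(x),y).
\]
Draw a level $l\in\{1,\dots,J\}$ with probability $2^{-l}$, and set
\begin{equation}\label{ml}
Y=Z_1+2^l(Z_{2^l}-Z_{2^{l-1}}).
\end{equation}
With the remaining probability, set $Y=Z_1$. The outer batch grows along with the inner batch, so smoothness of individual samples is not needed.

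The \emph{multilevel-based algorithm} answers each query with the mean of $b=\lceil J\kappa\tau/(K\epsilon^2)\rceil$ independent copies of $Y$. Let $\bar N$ be the resulting expected number of samples per worker. To enforce a hard budget, each worker draws all its levels in advance. It redraws the whole list until its cost is at most $2\bar N+6\cdot2^J\ln(2K)$.

\subsection{Theoretical Analysis}
All proofs are in the Appendix.

\begin{theorem}\label{thm1}
Under Assumptions~\ref{a1}--\ref{a6}, the averaged output of the multilevel-based algorithm satisfies $\E\mathcal M\lesssim\epsilon^2$. On every run, each worker draws at most
\begin{equation}\label{rate}
\tilde O\Big(\frac{\kappa}{K\epsilon^4}+\frac{\kappa^2}{K\epsilon^2}+\frac{\kappa}{\epsilon^2}\Big)
\end{equation}
samples. The number of communication rounds is
\begin{equation}\label{rounds}
O\Big(\frac{J^2\sqrt\kappa\,\epsilon^{-2}+J^3\kappa}{\sqrt{1-\lambda}}\Big),
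\end{equation}
and each message is one vector in $\R^{d_1}$ or $\R^{d_2}$.
\end{theorem}

\begin{remark}\label{range}
Bounding the norm of the gradient bias would require inner batches of size $\kappa^2/\epsilon^2$. We save a factor $\kappa$ as follows. The biased dual gradient is the exact gradient of the concave function $\E f_k(\hat g_m(x),\cdot)$, and this function is uniformly within $O(1/m)$ of $F_k(x,\cdot)$ (Lemma~\ref{super}). If Assumption~\ref{a4} holds only at $h=g_k(x)$, the norm bound still applies. With $J=\lceil\log_2(2\kappa^2/\epsilon^2)\rceil$, the same proof then gives Theorem~\ref{thm1} with last term $\kappa^2/\epsilon^2$ in Eq.~(\ref{rate}).
\end{remark}

\begin{remark}
If $\sigma_g=0$, then $Z_1$ is unbiased and can replace $Y$. The same proof gives $\sqrt\kappa/\epsilon^2+\kappa$ in place of $\kappa/\epsilon^2$. So the last term of Eq.~(\ref{rate}) is the price of noisy inner values.
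\end{remark}

\subsection{Discussion}
Theorem~\ref{thm1} bounds the total work of each worker. At a single query, however, one worker may draw a high level while the others wait. In \cite{gao}, an \emph{iteration} allows $O(1)$ samples per worker and $O(1)$ rounds, so waiting is charged. To improve the iteration complexity as well, we need all workers to follow one sampling schedule.

\section{Transport-based Algorithm}
\subsection{Algorithmic Design: Balancing the Workload}
Each worker keeps an accurate estimate $a_{k,s}$ of $g_k(z_{k,s})$ and transports it to nearby points. With independent $\upsilon_i$ uniform on $[0,1]$, let
\[
\mathsf T_m(z,x)=\frac1m\sum_{i=1}^m\nabla g_k(z+\upsilon_i(x-z);\xi_i)\,(x-z).
\]
This has mean $g_k(x)-g_k(z)$ and variance at most $C_g^2\|x-z\|^2/m$. For a large constant $A$, set
\[
m=\lceil A\sqrt\kappa\rceil,\qquad B=\lceil A\kappa/\epsilon\rceil,\qquad b_j=\lceil2^{j-J}\sqrt\kappa/(K\epsilon^2)\rceil.
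\]
The \emph{transport-based algorithm} runs Algorithm~\ref{outer} with $a_{k,0}=\hat g_B(x_0)$. In main call $s$, it answers query $(t,j)$ by
\[
\mathsf G_{b_j}(x^j_{k,t},h_k,w_{k,t}),\qquad h_k=a_{k,s}+\mathsf T_m(z_{k,s},x^j_{k,t}).
\]
After that call it sets
\begin{equation}\label{anchor}
a_{k,s+1}=(1-\epsilon)\big(a_{k,s}+\mathsf T_B(z_{k,s},z_{k,s+1})\big)+\epsilon\,\hat g_B(z_{k,s+1}).
\end{equation}
In the final call it answers query $(t,j)$ by $Z_{2^j}$.

\subsection{Theoretical Analysis}
\begin{theorem}\label{thm2}
Under Assumptions~\ref{a1}--\ref{a6}, the averaged output of the transport-based algorithm satisfies $\E\mathcal M\lesssim\epsilon^2$. All workers follow the same deterministic schedule of
\begin{equation}\label{rate2}
O\Big(\frac{\kappa}{K\epsilon^4}+\frac{\kappa}{\epsilon^3}+\frac{\kappa^2\log(2\kappa)}{\epsilon^2}\Big)
\end{equation}
samples. Communication is as in Theorem~\ref{thm1}.
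\end{theorem}

\begin{corollary}\label{cor1}
The iteration complexity is at most the sum of Eq.~(\ref{rate2}) and Eq.~(\ref{rounds}). For any $K,\kappa,\lambda$ and all sufficiently small $\epsilon$, it is $O(\kappa/(K\epsilon^4))$.
\end{corollary}

\begin{remark}
The lower-order terms also improve on \cite{gao}. With the parameters of Corollary~2 there and step size $\eta$, that paper's bound contains terms of order $\kappa^3/((1-\lambda)\eta T)$ and $\eta^2\kappa^2/(1-\lambda)^2$. It therefore reaches $\epsilon^2$ only after $T\gtrsim\kappa^4/((1-\lambda)^2\epsilon^3)$ iterations. This dominates all of our $K$-independent terms.
\end{remark}

\section{Lower Bound}
\begin{theorem}\label{thm3}
There are absolute constants $C_0,c_0>0$ such that the following holds for all $K\ge1$, $\mu\in(0,1]$ and $\epsilon\le c_0$. Consider the instances, in all dimensions, that satisfy Assumptions~\ref{a1}--\ref{a6} with $L_f,L_g,C_f,C_g,\sigma_f,\sigma_g,\Delta$ equal to $C_0$. Suppose a randomized algorithm with unlimited communication draws at most $N$ samples on each worker, and outputs $x$ with $\E\|\nabla\Phi(x)\|^2\le\epsilon^2$ on every such instance. Then
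\[
N\ge c_0\Big(\frac{\kappa}{K\epsilon^4}+\frac{\kappa^2}{K\epsilon^2}+\frac{\kappa}{\epsilon^2}\Big).
\]
\end{theorem}

\begin{corollary}
The optimal per-worker sample budget is given by Eq.~(\ref{rate}) up to logarithms. The best speedup over one worker is $\tilde\Theta(\min\{K,\epsilon^{-2}+\kappa\})$. The leading term in Corollary~\ref{cor1} is optimal up to a constant.
\end{corollary}

\begin{remark}
For the last term, each worker has a private inner value. Its outer-level function reveals nothing about the solution until it is queried within $O(\epsilon/\sqrt\kappa)$ of that value. Other workers cannot help to find it.
\end{remark}

\section{Conclusion}
We have characterized the per-worker sample complexity of Eq.~(\ref{loss}) in $K$, $\kappa$, $\epsilon$ and $\lambda$ up to logarithms, and the leading term of the iteration complexity up to a constant. Neither requires communicating inner-level functions. We do not claim that the number of rounds, or the lower-order terms in Eq.~(\ref{rate2}), are optimal.

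\begin{thebibliography}{99}\small
\bibitem{gao} H. Gao. Achieving linear speedup in decentralized stochastic compositional minimax optimization. arXiv:2307.13430.
\bibitem{acd} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.} 199, 2023. arXiv:1912.02365.
\bibitem{bg} J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Winter Simulation Conference}, 2015.
\bibitem{dream} L. Chen, H. Ye, L. Luo. An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. arXiv:2212.02387.
\bibitem{chen} T. Chen, Y. Sun, W. Yin. Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. \emph{IEEE Trans. Signal Process.}, 2021.
\bibitem{deng} Y. Deng, F. Qiao, M. Mahdavi. Stochastic compositional minimax optimization with provable convergence guarantees. arXiv:2408.12505.
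\bibitem{dgn} O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.} 146, 2014.
\bibitem{dg} P. Dvurechensky, A. Gasnikov. Stochastic intermediate gradient method for convex problems with inexact stochastic oracle. arXiv:1411.2876.
\bibitem{gao21} H. Gao, X. Wang, L. Luo, X. Shi. On the convergence of stochastic compositional gradient descent ascent method. \emph{IJCAI}, 2021.
\bibitem{hu} Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. \emph{NeurIPS}, 2021.
\bibitem{liu} J. Liu et al. Faster stochastic variance reduction methods for compositional minimax optimization. \emph{AAAI}, 2024.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
\bibitem{wu} W. Wu et al. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229.
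\bibitem{yan} Y. Yan, Y. Xu, Q. Lin, W. Liu, T. Yang. Optimal epoch stochastic gradient descent ascent methods for min-max optimization. \emph{NeurIPS}, 2020.
\bibitem{yuan} Z. Yuan, Z. Guo, N. Chawla, T. Yang. Compositional training for end-to-end deep AUC maximization. \emph{ICLR}, 2022.
\bibitem{sfw} M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, A. Karbasi. One sample stochastic Frank-Wolfe. \emph{AISTATS}, 2020.
\bibitem{zwz} M. Zhang, J. Wu, S. Zheng. Component complexity of proximal descent-ascent for stochastic compositional minimax optimization. arXiv:2612.50714.
\bibitem{zwy} S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.
\bibitem{sapd} X. Zhang, N. S. Aybat, M. G\"urb\"uzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. \emph{NeurIPS}, 2022.
\bibitem{zg} X. Zhang, H. Gao. On the convergence of stochastic smoothed multi-level compositional gradient descent ascent. \emph{NeurIPS}, 2025.
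\bibitem{dgda} X. Zhang, G. Mancino-Ball, N. S. Aybat, Y. Xu. Jointly improving the sample and communication complexities in decentralized stochastic minimax optimization. arXiv:2307.09421.
\bibitem{fed} X. Zhang, Y. Zhang, T. Yang, R. Souvenir, H. Gao. Federated compositional deep AUC maximization. arXiv:2304.10101.
\bibitem{zhou} Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.
\end{thebibliography}

\appendix
\section{Common Lemmas}
All iterates have finite second moments, because the runs are finite, gradients grow at most linearly, and the oracles have bounded variance. This justifies absorbing terms into the left-hand side below.

\subsection{The Estimators}
\begin{lemma}\label{est}
The variance of $\mathsf G_m(x,h,y)$ is $O(1/m)$. Its mean is $(\nabla g_k(x)^\top\nabla_hf_k(h,y),\nabla_yf_k(h,y))$, which is $L$-Lipschitz in $h$. Moreover,
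\[
\E\|Z_m-\nabla F_k\|^2\lesssim1/m,\qquad \E Y=\E Z_{2^J},\qquad \E\|Y-\nabla F_k\|^2\lesssim J.
\]
One copy of $Y$ costs $O(J)$ samples in expectation and never more than $6\cdot2^J$.
\end{lemma}
\begin{proof}
The formula for the mean follows from independence. The primal component deviates from its mean by
\[
(\hat M-\nabla g_k)^\top\hat f_h+\nabla g_k^\top(\hat f_h-\nabla_hf_k).
\]
The two terms have second moments at most $C_g^2(C_f^2+\sigma_f^2)/m$ and $C_g^2\sigma_f^2/m$. The dual variance is at most $\sigma_f^2/m$. The bound for $Z_m$ now follows from $\E\|\hat g_m-g_k\|^2\le\sigma_g^2/m$.

The mean of Eq.~(\ref{ml}) telescopes. Its mean squared error is $\lesssim1+\sum_{l\le J}2^{-l}4^l2^{-l}$. Level $l$ costs $3+3(2^l+2^{l-1})$ samples.
\end{proof}

\begin{lemma}\label{super}
Let $h$ be random with $\E\|h-\E h\|^2=V$, and let $q=\E\nabla_yf_k(h,w')$. For all $x,w,y$,
\begin{align*}
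F_k(x,y)\le{}&F_k(x,w)+\ip{q}{y-w}-\tfrac\mu4\|y-w\|^2\\
&+LV+\kappa L\big(\|\E h-g_k(x)\|^2+\|w'-w\|^2\big).
\end{align*}
\end{lemma}
\begin{proof}
The function $\psi(y)=\E f_k(g_k(x)+h-\E h,y)$ is $\mu$-strongly concave. Expand $f_k$ in its first argument at $g_k(x)$. The linear term has mean zero, so $|\psi(y)-F_k(x,y)|\le LV/2$ for every $y$. Hence
\[
F_k(x,y)\le F_k(x,w)+\ip{\nabla\psi(w)}{y-w}-\tfrac\mu2\|y-w\|^2+LV.
\]
Also $\|\nabla\psi(w)-q\|^2\le L^2(\|\E h-g_k(x)\|^2+\|w'-w\|^2)$. Apply $\ip{e}{y-w}\le\frac\mu4\|y-w\|^2+\|e\|^2/\mu$ to $e=\nabla\psi(w)-q$.
\end{proof}

\subsection{One Call to the Solver}
For a center $z$, define
\[
H(x,y)=F(x,y)+L\|x-z\|^2,\qquad P(x)=\max_yH(x,y),\qquad D(y)=\min_xH(x,y).
\]
Put $\Gap_z(x,y)=P(x)-D(y)$ and $\cG(z,y)=\Gap_z(z,y)$.

In $x$, the function $H$ is $L$-strongly convex and $3L$-smooth. Its minimizer $x(y)$ is the fixed point of the $\frac12$-contraction $x\mapsto z-\nabla_xF(x,y)/(2L)$. Therefore $x(\cdot)$ is $1$-Lipschitz and $\|x(y)-z\|\le C_fC_g/(2L)$. The function $D$ is $\mu$-strongly concave and $2L$-smooth, with $\nabla D(y)=\nabla_yF(x(y),y)$. The map $y^*$ is $\kappa$-Lipschitz, so $P$ is $4\kappa L$-smooth.

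Let $(\hat x,\hat y)$ be the saddle point of $H$. Then
\begin{align}
\tfrac L2\|x-\hat x\|^2+\tfrac\mu2\|y-\hat y\|^2&\le\Gap_z(x,y),\label{ga}\\
\tfrac L2\|x-x(y)\|^2+\tfrac\mu2\|y-y^*(x)\|^2&\le\Gap_z(x,y),\label{gb}\\
\tfrac L2\|x(y)-\hat x\|^2+\tfrac\mu2\|y^*(x)-\hat y\|^2&\le\Gap_z(x,y).\label{gc}
\end{align}
For the first two, split the gap at $H(\hat x,\hat y)$ and at $H(x,y)$, respectively. For the third, the gap is at least $[P(x)-H(x,\hat y)]+[H(\hat x,y)-D(y)]$.

Since $\Mix$ preserves averages, the averaged iterates obey Algorithm~\ref{solve} with $\Mix$ deleted. Write $x_t=x_t^J$ and $q_t=G_t^{J,y}$. Let $q_t^\circ$ be the conditional mean of $q_t$ given the history before query $(t,J)$, and let $\omega_t=q_t-q_t^\circ$. Put
\[
\delta_t=\sup_y\Big\{F(x_t,y)-F(x_t,w_t)-\ip{q_t^\circ}{y-w_t}+\tfrac\mu4\|y-w_t\|^2\Big\}.
\]
Then $0\le\delta_t\le\|q_t^\circ-\nabla_yF(x_t,w_t)\|^2/\mu$. The \emph{error level} of the call is the finite number
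\[
\nu=\max\Big\{2^{-J},\ \max_{t,j}2^{j-J}\E\|G_t^j-\nabla F(x_t^j,w_t)\|^2,\ \max_t\E\delta_t\Big\}.
\]

\begin{lemma}\label{solver}
Let $\kappa^{-1/2}\le\tau\le1$, $\cG=\cG(z,u_0)$ and $U=\E\cG+\nu/\tau$. Then
\begin{gather}
\E\Gap_z(p_n,u_n)\le14e^{-\theta n}\E\cG+C\nu/\tau,\label{s1}\\
\E\|x_t^j-z\|^2\lesssim2^{J-j}\kappa\tau^2U,\qquad \E\|w_t-u_0\|^2\lesssim\kappa U.\label{s2}
\end{gather}
The same holds if each $g_k$ in the definition of $F$ is shifted by a square-integrable vector determined before the call.
\end{lemma}
\begin{proof}
A shift preserves the smoothness, the strong concavity and the bound on $\nabla_xF$. These are the only properties used.

\emph{Step 1: the primal loop.} By the contraction and Minkowski's inequality,
\begin{equation}\label{xloop}
\big(\E\|x_t^j-x(w_t)\|^2\big)^{1/2}\le2^{-j}\big(\E\|z-x(w_t)\|^2\big)^{1/2}+\tfrac3L\sqrt{2^{J-j}\nu},
\end{equation}
where we used $\sum_{i\ge1}2^{-i/2}\le3$. In particular, $\E\|x_t-x(w_t)\|^2\lesssim\nu$. By Jensen's inequality,
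\[
\delta_t':=\tfrac{3L}2\|x_t-x(w_t)\|^2+\tfrac1{4L}\|q_t^\circ-\nabla D(w_t)\|^2
\]
has $\E\delta_t'\lesssim\nu$. Also $\E\|\omega_t\|^2\le\nu$.

\emph{Step 2: one dual step.} Let $\ell_t(y)=H(x_t,w_t)+\ip{q_t^\circ}{y-w_t}$. For all $y$,
\begin{equation}\label{sandwich}
\ell_t(y)-2L\|y-w_t\|^2-\delta_t'\le D(y)\le H(x_t,y)\le\ell_t(y)-\tfrac\mu4\|y-w_t\|^2+\delta_t.
\end{equation}
The first inequality uses the smoothness of $D$ and of $H(\cdot,w_t)$, and Young's inequality. The last is the definition of $\delta_t$.

Put $d=v_{t+1}-v_t$ and $\tilde u=(1-\tau)u_t+\tau v_{t+1}$. Then $\tilde u-w_t=\tau d$ and $u_{t+1}=(1-\frac\theta\tau)u_t+\frac\theta\tau\tilde u$, with $\theta\le\tau/32$. Use the concavity of $D$, and Eq.~(\ref{sandwich}) at $\tilde u$ and at $u_t$. Since $2L\theta\tau=\mu/16$, we get
\begin{equation}\label{dual}
D(u_{t+1})\ge(1-\theta)D(u_t)+\theta\ell_t(v_{t+1})-\tfrac\mu{16}\|d\|^2-\tfrac\theta\tau\big((1-\tau)\delta_t+\delta_t'\big).
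\end{equation}
The point $v_{t+1}$ maximizes the quadratic
\[
y\mapsto\theta\ip{q_t}{y}-\tfrac{\theta\mu}4\|y-w_t\|^2-\tfrac{(1-\theta)\mu}4\|y-v_t\|^2 .
\]
Expanding it at its maximizer and using Eq.~(\ref{sandwich}) gives, for every $y$,
\begin{align}
\theta H(x_t,y)\le{}&\theta\ell_t(v_{t+1})+\theta\delta_t+\theta\ip{\omega_t}{v_t-y}+\theta\ip{\omega_t}{d}\notag\\
&+\tfrac{(1-\theta)\mu}4\big(\|y-v_t\|^2-\|d\|^2\big)-\tfrac\mu4\|y-v_{t+1}\|^2.\label{prox}
\end{align}
Define $\mathcal E_t(y)=H(p_t,y)-D(u_t)+\frac\mu4\|y-v_t\|^2$. We have $\frac{1-\theta}4-\frac1{16}\ge\frac18$ and $\theta\ip{\omega_t}d-\frac\mu8\|d\|^2\le\frac{\theta}{16\tau L}\|\omega_t\|^2$. So Eqs.~(\ref{dual}) and (\ref{prox}) and the convexity of $H(\cdot,y)$ yield
\[
\mathcal E_{t+1}(y)\le(1-\theta)\mathcal E_t(y)+\theta\ip{\omega_t}{v_t-y}+\theta r_t,
\]
where $r_t=(\delta_t+\delta_t'+\|\omega_t\|^2/(16L))/\tau$ has $\E r_t\lesssim\nu/\tau$.

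\emph{Step 3: unrolling.} Fix $t$. Let $\alpha_i=\theta(1-\theta)^{t-1-i}$ and $\Omega=\sum_{i<t}\alpha_i\omega_i$, so that $\E\|\Omega\|^2\le\theta\nu$. Pathwise, for all $y$ simultaneously,
\[
\mathcal E_t(y)\le(1-\theta)^t\mathcal E_0(y)+\sum_{i<t}\alpha_i\big(r_i+\ip{\omega_i}{v_i-\hat y}\big)+\ip{\Omega}{\hat y-y}.
\]
Take $y=y^*(p_t)$ and write $\gamma=\Gap_z(p_t,u_t)$. The left side is $\gamma+\frac\mu4\|y-v_t\|^2$. By Eqs.~(\ref{ga}) and (\ref{gc}),
\begin{gather*}
\mathcal E_0(y)\le\cG+\tfrac\mu4\big(\tfrac54\|y-\hat y\|^2+5\|u_0-\hat y\|^2\big)\le\tfrac72\cG+\tfrac58\gamma,\\
\ip\Omega{\hat y-y}\le\tfrac18\gamma+\tfrac4\mu\|\Omega\|^2 .
\end{gather*}
The terms $\ip{\omega_i}{v_i-\hat y}$ have mean zero, and $\theta/\mu=1/(32L\tau)$. Hence
\begin{equation}\label{allt}
\E\big[\Gap_z(p_t,u_t)+\mu\|y^*(p_t)-v_t\|^2\big]\le14(1-\theta)^t\E\cG+C\nu/\tau.
\end{equation}
This proves Eq.~(\ref{s1}).

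\emph{Step 4: the query points.} By Eqs.~(\ref{allt}), (\ref{ga}) and (\ref{gc}), each of $u_0,u_t,v_t$ has mean squared distance $O(\kappa U)$ from $\hat y$. This bounds $w_t-u_0$. Likewise, $z$ and $x(u_t)$ have mean squared distance $O(U)$ from $\hat x$. Since $\|x(w_t)-x(u_t)\|\le\tau\|v_t-u_t\|$ and $\kappa\tau^2\ge1$, we get $\E\|x(w_t)-z\|^2\lesssim\kappa\tau^2U$. Eq.~(\ref{xloop}) now gives Eq.~(\ref{s2}).
\end{proof}

\subsection{The Outer Loop and the Consensus Error}
Write $\cG_s=\cG(z_s,y_s)$, $\gamma_s=\Gap_{z_s}(z_{s+1},y_{s+1})$ and $d_s=z_{s+1}-z_s$.

\begin{lemma}\label{descent}
If $\E\gamma_s\le\frac1{14}\E\cG_s+\eta_s$ with $\eta_s\ge0$ for all $s<S$, then
\[
\sum_{s<S}\E[\cG_s+\|d_s\|^2]\lesssim1+\sum_{s<S}\eta_s .
\]
\end{lemma}
\begin{proof}
Take $H,P,D$ with center $z_s$. Since $D(y_{s+1})\le P(z_s)=\Phi(z_s)$,
\begin{equation}\label{desc}
L\|d_s\|^2\le\gamma_s+\Phi(z_s)-\Phi(z_{s+1}).
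\end{equation}
Let $x'=x(y_{s+1})$. Expanding the squares and using strong convexity,
\begin{align*}
\cG_{s+1}&=\max_x\big\{P(z_{s+1})-H(x,y_{s+1})+2L\ip{x-z_{s+1}}{d_s}\big\}\\
&\le\gamma_s+\max_x\big\{2L\ip{x-x'}{d_s}-\tfrac L2\|x-x'\|^2\big\}+2L\ip{x'-z_{s+1}}{d_s}\\
&\le2\gamma_s+4L\|d_s\|^2.
\end{align*}
The last step uses Young's inequality and Eq.~(\ref{gb}). With Eq.~(\ref{desc}),
\[
\cG_{s+1}+L\|d_s\|^2\le7\gamma_s+5\big(\Phi(z_s)-\Phi(z_{s+1})\big).
\]
Take expectations, sum over $s$, and absorb $\frac12\sum_s\E\cG_s$. Finally, $\cG_0\le\Delta+C_f^2C_g^2/(4L)$, because $F(\cdot,y_0)$ is $C_fC_g$-Lipschitz.
\end{proof}

For an iterate $a$, call $(\frac1K\sum_k\E\|a_k-a\|^2)^{1/2}$ its consensus error. Let $\varsigma$ be the largest consensus error among all iterates $z,y,x,u,v,w,p$ of the run, and put
\[
\be^2=\epsilon^2+\kappa^2\varsigma^2 .
\]
Note that $S\be^2\ge1$.

\begin{lemma}\label{close}
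Suppose the following hold with constants independent of $\rho$.
\begin{enumerate}
\item[(i)] $\sum_{s<S}\E[\cG_s+\|d_s\|^2]\lesssim S\be^2$.
\item[(ii)] The final call has $\kappa\nu\lesssim\be^2$.
\item[(iii)] At every query of every call, the three quantities $\E\|x_t^j-z\|^2$, $\E\|w_t-u_0\|^2$ and $\frac1K\sum_k\E\|G^j_{k,t}-\nabla F_k(x^j_{k,t},w_{k,t})\|^2$ are $O(2^J\kappa S\be^2)$.
\end{enumerate}
If $c$ is small enough, then the averaged output has $\E\mathcal M\lesssim\epsilon^2$.
\end{lemma}
\begin{proof}
By (i), $\E\|z_s-x_0\|^2\lesssim S^2\be^2$. Compare $y_s$ with $y_0$ through $y^*(z_s)$ and $y^*(x_0)$. By Eq.~(\ref{gb}), this gives $\E\|y_s-y_0\|^2\lesssim\kappa^2S^2\be^2$. Then (iii), smoothness and Assumption~\ref{a6} show that, at every query,
\[
\frac1K\sum_k\E\|G^j_{k,t}\|^2\le\Gamma^2:=C\,2^J\kappa^2S^2\be^2 .
\]
Every iterate is a common initial value, an output of $\Mix$, or a convex combination or uniformly random choice of earlier iterates. Every input of $\Mix$ is a convex combination of iterates plus a local estimate with coefficient at most $\sqrt\kappa/L$ in absolute value. Hence $\varsigma\le\rho(\varsigma+\sqrt\kappa\,\Gamma/L)$. For small $c$ this gives $\kappa\varsigma\le\be/2$, and so $\be^2\le\frac43\epsilon^2$.

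Let $(x,y)$ be the output, $z=z_{\hat s}$ and $\gamma=\Gap_z(x,y)$. By (i), $\E\cG_{\hat s}\lesssim\epsilon^2$. The final call has $14e^{-\theta n}\le1/\kappa$, so Eq.~(\ref{s1}) and (ii) give $\E\gamma\lesssim\epsilon^2/\kappa$. The smoothness of $P$ and Eqs.~(\ref{ga}) and (\ref{gb}) give
\[
\|\nabla P(x)\|^2\le8\kappa L\gamma,\qquad\|x-z\|^2\le\tfrac4L(\gamma+\cG_{\hat s}),\qquad\|y-y^*(x)\|^2\le\tfrac2\mu\gamma .
\]
Since $\nabla\Phi(x)=\nabla P(x)-2L(x-z)$, we get $\mathcal M(x,y)\lesssim\kappa\gamma+\cG_{\hat s}$.
\end{proof}

\section{Proof of Theorem~\ref{thm1}}
First suppose that the levels are not redrawn.

\emph{Accuracy.} Given the history, the workers' estimates are independent. By Lemma~\ref{est},
\[
\E\|G_t^j-\nabla F(x_t^j,w_t)\|^2\lesssim\frac J{Kb}+2^{-J}+\varsigma^2 .
\]
The conditional mean of $G^{J,y}_{k,t}$ is $\E\nabla_yf_k(h,w_{k,t})$ with $h=\hat g_{2^J}(x^J_{k,t})$. Apply Lemma~\ref{super} at $(x_t,w_t)$ and average over $k$. This gives $\E\delta_t\lesssim2^{-J}+\kappa\varsigma^2$. By the choice of $b$ and $J$, every call has
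\[
\nu\lesssim\be^2/(\kappa\tau).
\]
For the final call, this is condition (ii) of Lemma~\ref{close}. A main call has $\nu/\tau\lesssim\be^2$ and $14e^{-\theta n}\le14e^{-8}<1/200$. So Lemmas~\ref{solver} and \ref{descent} give (i). Then $U\lesssim S\be^2$ in every call, and Eq.~(\ref{s2}) and Lemma~\ref{est} give (iii). Thus $\E\mathcal M\lesssim\epsilon^2$.

\emph{Cost.} The main calls make $O(J\sqrt\kappa/\epsilon^2)$ queries in total, and the final call makes $O(J^2\kappa)$. Each query is followed by one $\Mix$, which gives Eq.~(\ref{rounds}). Each query costs $O(bJ)$ samples in expectation, so
\[
\bar N\lesssim\frac{J^3\kappa}{K\epsilon^4}+\frac{J^4\kappa^2}{K\epsilon^2}+\frac{J^2\sqrt\kappa}{\epsilon^2}+J^3\kappa .
\]

\emph{The hard budget.} The cost $X$ of one worker is a sum of independent variables in $[0,M]$, where $M=6\cdot2^J\lesssim\kappa/\epsilon^2$. Since $e^a\le1+2a$ on $[0,1]$, we have $\E e^{X/M}\le e^{2\bar N/M}$. Therefore $X>2\bar N+M\ln(2K)$ has probability at most $1/(2K)$, and all workers meet their budgets with probability at least $1/2$.

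The lists of levels are independent across workers. So redrawing them produces exactly the original process conditioned on this event. Since $\mathcal M\ge0$, the conditioning at most doubles $\E\mathcal M$. \qed

\section{Proof of Theorem~\ref{thm2}}
Until $A$ is fixed, constants do not depend on it. Let
\[
e_{k,s}=a_{k,s}-g_k(z_{k,s}),\qquad E_s=\frac1K\sum_k\E\|e_{k,s}\|^2 .
\]
We regard main call $s$ as solving the problem with inner-level functions $\tilde g_k=g_k+e_{k,s}$. Tildes mark the quantities of that problem. Let $\nu_s$ be the error level with respect to $\tilde F$, and let $U_s=\E\tilde\cG_s+\sqrt\kappa\,\nu_s$.

\emph{Step 1: the shifted problem.} At query $(t,j)$, the conditional mean of $h_k$ is $\tilde g_k(x^j_{k,t})$. By the variance bound for $\mathsf T_m$ and Eq.~(\ref{s2}),
\[
V_j:=\frac1K\sum_k\E\|h_k-\tilde g_k(x^j_{k,t})\|^2\lesssim2^{J-j}U_s/m+\varsigma^2 .
\]
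Apply Lemma~\ref{est} conditionally on the history and all $h_k$, and apply Lemma~\ref{super} to the shifted problem. This gives
\[
\E\|G_t^j-\nabla\tilde F(x_t^j,w_t)\|^2\lesssim\frac1{Kb_j}+V_j+\varsigma^2,\qquad\E\tilde\delta_t\lesssim V_J+\kappa\varsigma^2 .
\]
Hence $\sqrt\kappa\,\nu_s\lesssim\be^2+U_s/A$. For large $A$ we absorb $\nu_s$ and obtain $\sqrt\kappa\,\nu_s\lesssim\be^2+\E\tilde\cG_s/A$. Since $14e^{-8}<1/200$, Eq.~(\ref{s1}) gives, for large $A$,
\begin{equation}\label{shifted}
\E\tilde\gamma_s\le\tfrac1{56}\E\tilde\cG_s+C\be^2 .
\end{equation}

\emph{Step 2: removing the shift.} The difference $\tilde F-F$ is $\beta$-Lipschitz, where $\beta^2=\frac{L^2}K\sum_k\|e_{k,s}\|^2$. Evaluate it at $(x,y^*(x))$ and $(x(y),y)$. By Eq.~(\ref{gb}), at every $(x,y)$,
\[
\Gap\le\widetilde{\Gap}+\beta\sqrt{2\Gap/\mu},\qquad\text{so}\qquad\Gap\le2\widetilde{\Gap}+2\beta^2/\mu .
\]
The same holds with the two problems exchanged. Thus Eq.~(\ref{shifted}) implies
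\begin{equation}\label{unshifted}
\E\gamma_s\le\tfrac1{14}\E\cG_s+C(\be^2+\kappa E_s).
\end{equation}

\emph{Step 3: the inner-level error.} By Eq.~(\ref{anchor}), $e_{k,s+1}-(1-\epsilon)e_{k,s}$ has mean zero given the history through call $s$. Therefore
\[
E_{s+1}\le(1-\epsilon)E_s+\frac CB\big(\E\|d_s\|^2+\varsigma^2+\epsilon^2\big),\qquad E_0\le\frac{\sigma_g^2}B .
\]
Summing, and using $\kappa/(\epsilon B)\le1/A$, gives
\[
\kappa\sum_{s<S}E_s\lesssim\frac1A\Big(S\be^2+\sum_{s<S}\E\|d_s\|^2\Big).
\]
Insert this and Eq.~(\ref{unshifted}) into Lemma~\ref{descent}. Fix $A$ large enough to absorb $\sum_s\E\|d_s\|^2$. This proves condition (i) of Lemma~\ref{close}. It also shows that $\kappa E_s$ and $U_s$ are $O(S\be^2)$.

In a main call, the mean squared error of the local estimates with respect to $\nabla F_k$, averaged over $k$, is $O(1+V_j+E_s)$. With Eq.~(\ref{s2}), this proves (iii) for the main calls.

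\emph{Step 4: the final call.} By Lemmas~\ref{est} and \ref{super}, query $(t,j)$ has mean squared error $O(2^{-j}+\varsigma^2)$, and $\E\delta_t\lesssim2^{-J}+\kappa\varsigma^2$. This gives (ii). Condition (iii) follows from Eq.~(\ref{s2}) and Lemma~\ref{est}. Lemma~\ref{close} now yields $\E\mathcal M\lesssim\epsilon^2$.

\emph{Step 5: cost.} One main call and one update (\ref{anchor}) use
\[
n\sum_{j=0}^J(2b_j+m)+2B\lesssim\frac\kappa{K\epsilon^2}+J\kappa+\frac\kappa\epsilon
\]
samples. There are $S$ of these, and the initialization uses $B$ samples. The final call uses $O(\kappa\log(2\kappa)2^J)$ samples. Since $J\lesssim\log(2\kappa)+1/\epsilon$, the total is Eq.~(\ref{rate2}). The $\Mix$ operations are the same as before. \qed

\section{Proof of Theorem~\ref{thm3}}
In this section all constants are absolute, $(x_0,y_0)=0$, and $\kappa$ is a constant multiple of $1/\mu$. It suffices to prove the three terms separately.

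Let $\pi:\R\to[-\frac32,\frac32]$ be the odd function with $\pi'(t)=\min\{1,(2-|t|)_+\}$. It is the identity on $[-1,1]$, and $\pi'$ is $1$-Lipschitz.

\subsection{The Terms $\kappa^2/(K\epsilon^2)$ and $\kappa/\epsilon^2$}
Let $\ell=8\epsilon\le1$. For scalars $x,y$, define
\begin{align*}
F^0(x,y)&=\pi(x)\pi(y)+|x-\pi(x)|-\mu y^2-(|y|-1)_+^2,\\
F^\pm(x,y)&=F^0(x,y)\pm\mu\ell^2\pi(y/\ell).
\end{align*}
These functions are $O(1)$-smooth and have bounded $x$-derivative. Almost everywhere, $\partial_y^2F^0\le-2\mu$ and $\partial_y^2F^\pm\le-\mu$. Also $\Phi^\pm\ge0=F^\pm(0,0)$, $\Phi^\pm(0)\le\frac32$ and $|\partial_yF^\pm(0,0)|\le1$. So Assumption~\ref{a6} holds.

For $x\ge0$ we have $\partial_yF^+(x,\ell/2)=\pi(x)\ge0$, so $y^*(x)\ge\ell/2$ and
\[
(\Phi^+)'(x)=\pi'(x)\pi(y^*(x))+1-\pi'(x)\ge\ell/2=4\epsilon .
\]
Moreover $F^-(x,y)=F^+(-x,-y)$. By Markov's inequality, the output satisfies
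\begin{equation}\label{test}
\mathbb P_+(x\ge0)\le\tfrac1{16},\qquad\mathbb P_-(x\le0)\le\tfrac1{16}
\end{equation}
on any admissible instances with objectives $F^+$ and $F^-$.

\emph{Noise in the outer-level function.} Take $g_k(x)=x$ without noise and $f_k=F^\pm$. Add $\mathcal N(0,1)$ noise to $\partial_yf_k$. The two oracles differ only in that coordinate, where their means differ by at most $2\mu\ell$. By the chain rule, the two transcripts have Kullback--Leibler divergence at most $2KN\mu^2\ell^2$. By Eq.~(\ref{test}), their total variation distance is at least $7/8$. Pinsker's inequality gives $KN\mu^2\ell^2\ge(7/8)^2$. Hence $N\gtrsim\kappa^2/(K\epsilon^2)$.

\emph{Noise in the inner-level function.} Let $r=\sqrt\mu\,\ell$, and suppose that $(N+1)r^2\le1/4$. Choose $p$ with $KN(e/4)^{p/2}\le1/8$. Draw $s_1,\dots,s_K$ independently from $\mathcal N(0,I_p/p)$. With $\chi(h)=(1-\|h\|^2)_+^2$, set
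\[
g_k(x)=(x,s_k),\qquad f_k^\pm((a,h),y)=F^0(a,y)\pm\mu\ell^2\,\chi\Big(\frac{h-s_k}r\Big)\pi(y/\ell).
\]
An inner call adds $\mathcal N(0,I_p/p)$ noise to $s_k$, which has variance $1$. Jacobians and outer gradients are exact.

The last term of $f_k^\pm$ has a bounded, Lipschitz gradient. Indeed, its second derivatives are $O(\mu\ell^2/r^2)=O(1)$ in $(h,h)$, $O(\mu\ell/r)=O(1)$ in $(h,y)$, and at most $\mu$ in absolute value in $(y,y)$. So every realization is admissible, and $F_k=F^\pm$ for all $k$.

Consider the \emph{null run}, in which outer calls are answered by the gradient of $F^0$ alone. Draw the $N$ possible inner observations of each worker in advance. Condition on them and on the algorithm's random seed. All queries of the null run are now fixed, while $s_k$ is Gaussian with covariance $I_p/(p(N+1))$.

Multiplying the maximal Gaussian density by the volume of a ball shows that $s_k$ lies in any fixed ball of radius $r$ with probability at most
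\[
\frac{(p(N+1)r^2/2)^{p/2}}{\Gamma(p/2+1)}\le\big(e(N+1)r^2\big)^{p/2}\le(e/4)^{p/2},
\]
where $\Gamma$ is the gamma function. By a union bound, with probability at least $7/8$ no worker $k$ makes an outer call within distance $r$ of $s_k$ in the null run. On that event, the runs for both signs coincide with the null run.

Average Eq.~(\ref{test}) over the $s_k$. In the null run, each of the events $x\ge0$ and $x\le0$ then has probability at most $\frac1{16}+\frac18$. This is impossible. Hence $N+1>1/(256\mu\epsilon^2)$, and $N\gtrsim\kappa/\epsilon^2$.

\subsection{The Term $\kappa/(K\epsilon^4)$}
We use the following result, which is Theorem~3 of \cite{acd} together with one property of its construction.

\medskip\noindent\emph{There are absolute constants $c_1,c_2,c_3>0$ such that, for all $\sigma\ge1$ and $\varepsilon\le c_3$, there is a distribution over $1$-smooth functions $\varphi:\R^d\to\R$, with unbiased gradient oracles of variance at most $\sigma^2$, with the following properties. Each $\varphi$ satisfies $\varphi(0)-\inf\varphi\le1$ and
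\begin{equation}\label{growth}
\|\nabla\varphi(w)-c_1w\|\le c_2\quad\text{for all }w.
\end{equation}
Every randomized algorithm whose output has $\E\|\nabla\varphi\|\le\varepsilon$ needs at least $c_3\sigma^2\varepsilon^{-4}$ calls.}

\medskip
To see Eq.~(\ref{growth}), recall that the instance in \cite[Section~4]{acd} is an absolute constant times $a^2\hat F(w/a)$, where $\hat F(w)=F_T(U^\top\varrho(w))+\frac1{10}\|w\|^2$. Here $U$ has orthonormal columns, $\varrho$ is $1$-Lipschitz, $\|\nabla F_T\|\le23\sqrt T$, and $a^2T=O(1)$.

\emph{The lifting.} Let $\Psi(a)=\max_w\{\varphi(w)-2\|w-a\|^2\}$, with maximizer $w(a)$. Then $\nabla\Psi(a)=4(w(a)-a)=\nabla\varphi(w(a))$. Since $\varphi$ is $1$-smooth,
\begin{equation}\label{lift}
\|\nabla\Psi(a)-\nabla\varphi(a)\|\le\|w(a)-a\|\le\tfrac13\|\nabla\varphi(a)\| .
\end{equation}
By Eqs.~(\ref{growth}) and (\ref{lift}), there is an absolute $R\ge1$ such that $\ip{\nabla\Psi(a)}{a}\ge\|a\|$ whenever $\|a\|\ge R$.

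\emph{The truncation.} Let $\pi_R(x)=R\,\pi(\|x\|/R)\,x/\|x\|$. This map is the identity on the ball of radius $R$, is bounded by $\frac32R$, and is $1$-Lipschitz. Its Jacobian is $O(1/R)$-Lipschitz in every dimension. For a large absolute constant $R'$, and with $w=\sqrt\mu\,y$, give every worker $g_k(x)=x$ and
\[
f_k(x,y)=\varphi(w)-2\|w\|^2+4\ip{\pi_R(x)}{\pi_{R'}(w)}-2\|\pi_R(x)\|^2+\|x\|-\|\pi_R(x)\| .
\]
This function is $O(1)$-smooth and has bounded $x$-gradient. In $w$, the first two terms are together $3$-strongly concave, and the third is $O(R/R')$-smooth. For large $R'$, the sum is therefore $1$-strongly concave in $w$, and so $\mu$-strongly concave in $y$.

For large $R'$ we also have $\|w(a)\|<R'$ whenever $\|a\|\le\frac32R$. Thus $w(\pi_R(x))$ is a critical point in $w$, and hence the maximizer. It follows that
\[
\Phi(x)=\Psi(\pi_R(x))+\|x\|-\|\pi_R(x)\| .
\]
We have $\Phi\ge\inf\varphi$, $F(0,0)=\varphi(0)$, $\Phi(0)\le\varphi(0)+c_2^2/6$ and $\|\nabla_yF(0,0)\|\le c_2$. So Assumption~\ref{a6} holds.

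\emph{The reduction.} If $\|x\|\le R$, Eq.~(\ref{lift}) gives $\|\nabla\Phi(x)\|\ge\frac23\|\nabla\varphi(x)\|$. If $\|x\|\ge R$, put $t=\pi'(\|x\|/R)$. The radial derivative of $\Phi$ is then at least $t+(1-t)=1$, while $\|\nabla\varphi(\pi_R(x))\|=O(1)$. In both cases,
\[
\|\nabla\varphi(\pi_R(x))\|\le C\|\nabla\Phi(x)\| .
\]
Choose $\sigma^2=1/\mu$. One call to the oracle of $\varphi$ simulates one outer call, with variance at most $\mu\sigma^2=1$. So the algorithm yields a point with $\E\|\nabla\varphi\|\le C\epsilon$ from at most $KN$ calls. Taking $\varepsilon=C\epsilon$ gives $KN\gtrsim\kappa/\epsilon^4$. \qed

\end{document}
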